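\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\bL}{{\bf L}}
\newcommand{\bG}{{\bf G}}
\newcommand{\one}{{\bf 1}}
\begin{document}

\title{How Fast Can Distributed Gradient Descent Be Made in the Interpolation Limit? Optimal Data Placement and Optimal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
When a model can fit all of its training labels, gradient descent with an elastic penalty between compute nodes converges exponentially on any connected graph. Mitra proved this for one sample per node, without a quantitative guarantee, and asked which graph is best at a fixed communication cost. Whoever distributes a data set can choose the graph, the link weights and the step sizes, and can also choose which sample goes to which node. Here we determine, up to absolute constants, the best worst-case rate that these choices allow for quadratic losses.

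Let each of $n$ nodes hold $b$ normalized samples, and let the nonzero eigenvalues of the Hessian lie in $[\lambda,\Lambda]$. In the overparametrized regime the relaxation time under the best placement is, in the worst case over the data, of order $\frac{1}{\lambda}(\frac{R}{b}+\frac{\Lambda}{\gamma})$. Here $R$ is the largest effective resistance in the graph and $\gamma$ is its spectral gap. The lower bound comes from one explicit data set that is hard for every graph and every placement. The matching placement comes from the Kadison--Singer theorem, and random shuffling can miss its rate by an unbounded factor. With a budget of $n+s$ links, $1\le s\le n$, the optimal time is of order $\frac{1}{\lambda}(\frac{1}{b}\log\frac{2n}{s}+\frac{n\Lambda}{s})$, attained by binary trees attached to an expander.
\end{abstract}

\begin{IEEEkeywords}
Interpolating limit; Distributed Gradient Descent; Lower bounds; Data placement; Effective resistance.
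\end{IEEEkeywords}

\section{Introduction}
Overparametrized models are commonly trained until every sample is fit exactly. Near such an interpolating minimum, gradient methods become linear systems, and this has been used to explain the speed of stochastic gradient descent (SGD) with small minibatches \cite{ma}. Mitra \cite{mitra} carried the idea over to distributed gradient descent (DGD), in which each node keeps a private parameter vector tied to those of its neighbors by a quadratic penalty. Since the local losses have a common minimizer, any positive penalty leads to exact consensus at an exponential rate.

That analysis shows that the contraction factor is below one, but not by how much. It leaves open the design of the best graph at a given communication cost, and it mentions assigning several samples to a node as a possible variant.

{\it Role of data placement:} A node that holds a few samples constrains only a few directions in parameter space, and must learn the others through the graph. The rate therefore depends on where the samples sit. A lower bound that puts unfavorable data on distant nodes does not limit a designer, who would simply move the data. To find how far DGD can be improved, one needs data that remain hard under every rearrangement.

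{\it Result presented in this paper:} Let $T$ be the relaxation time of DGD with $b$ samples per node. On every connected weighted graph we show that
\begin{equation}
\label{main}
\sup_{\rm data}\ \min_{\rm placement}\ \inf_{\rm step\ sizes} T\ \asymp\ \frac{1}{\lambda}\Bigl(\frac{R}{b}+\frac{\Lambda}{\gamma}\Bigr).
\end{equation}
The symbol $\asymp$ denotes equality up to absolute constant factors. The supremum is over normalized data whose nonzero Hessian eigenvalues lie in $[\lambda,\Lambda]$, for $\lambda,\Lambda$ in the overparametrized range specified below. The graph Laplacian is scaled to have norm one, $\gamma$ is its spectral gap, and $R$ is the largest effective resistance between two nodes. Once the data are well placed, these two numbers are all that matters about the graph.

{\it Consequence for graph design:} The data set behind the lower bound does not depend on the graph, so the bound also holds for graphs built after inspecting the data. This lets us solve the design problem of \cite{mitra} in the minimax sense, up to constants, with cost measured by the number of links.

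\section{Relation to previous work}

The standard analysis of decentralized SGD is due to Koloskova {\it et al} \cite{koloskova}. Under interpolation it gives a time of order $\beta/(\lambda\gamma)$, up to logarithms, when every local loss is $\beta$-smooth and $\lambda$-strongly convex. Takezawa {\it et al} \cite{takezawa} recently replaced the gap by an average over the spectrum in the noise term. That term vanishes under interpolation, and their exponential term is unchanged. Vogels {\it et al} \cite{vogels} obtain rates in terms of an effective number of neighbors in place of the gap, also for strongly convex local losses. In the present setting a local Hessian has rank at most $b$, so no node can find the solution alone.

With one sample per node, DGD is closely related to the linear equation solvers of \cite{mou,shi}, and \cite{cao} studies how the first of these depends on topology. The oracle lower bounds of Scaman {\it et al} \cite{scaman} cover more algorithms than we do, but let the adversary choose the location of each function.

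{\it Relation to work on topology and placement:} Chow {\it et al} \cite{chow} propose expanders for their gap, and Neglia {\it et al} \cite{neglia} show that random partitioning weakens the effect of topology. Graphs or weights are adapted to the data in \cite{bellet,lebars,dandi}, and \cite{dandi} includes experiments with permuted nodes. These works rest on upper bounds and experiments. We are not aware of an earlier matching pair of bounds for the best placement.

{\it Borrowed tools:} The upper bound rests on the solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava \cite{mss}. We combine it with Walkup's idea \cite{walkup} of finding a perfect matching among a few random choices made from each side. The order $s/n$ for the best gap with $n+s$ edges is familiar from work on ultrasparsifiers \cite{kolla}. We include a proof because we also need the higher eigenvalues.

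\subsection{Time scales of SGD and DGD in the interpolating limit}

We recall two results of \cite{mitra}. There are $N$ samples $x_a$, with losses $(x_a\cdot w)^2$, where $w$ denotes the deviation from an interpolating minimum. The Hessian is
\begin{equation}
H=\frac1N\sum_{a=1}^N x_ax_a^T.
\end{equation}
We write $\mathcal X(\lambda,\Lambda)$ for the nonzero data sets with $|x_a|\le1$ for which the nonzero eigenvalues of $H$ lie in $[\lambda,\Lambda]$.

{\it Minibatch SGD:} For unit samples and Bernoulli minibatches of mean size $m$, one step multiplies the mean squared error by at most the largest value of $(1-\eta\lambda_k)^2+\eta^2\lambda_k(\frac1m-\frac1N)$ over the nonzero eigenvalues $\lambda_k$ of $H$. For $\eta=(\frac1m+\Lambda)^{-1}$ this is at most $1-\eta\lambda$, which gives the time scale
\begin{equation}
\label{sgd}
\frac1\lambda\Bigl(\frac1m+\Lambda\Bigr).
\end{equation}
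Eq.(\ref{main}) has the same form. The network multiplies the batch size term by the resistance, and the correlation term by the inverse gap.

{\it Distributed GD:} For one sample per node, the top eigenvalue of the DGD iteration lies in $[1-\eta\lambda_{min}(H),1)$, where $\lambda_{min}$ is the smallest nonzero eigenvalue. (The additional factor $1/n$ printed in \cite{mitra} applies if $H$ is the sum over samples rather than the average.)

\section{Distributed GD with the Best Placement of Samples}

{\it Problem setup:} There are $n\ge2$ nodes and $N=bn$ samples. A {\it placement} $\pi$ sends sample $a$ to node $\pi(a)$, with exactly $b$ samples per node. The local Hessians are $H_i=\frac1b\sum_{\pi(a)=i}x_ax_a^T$. The graph is connected and has edge weights $\omega_{ij}>0$. Its Laplacian is given by $v^TLv=\sum_{<i,j>}\omega_{ij}(v_i-v_j)^2$. We scale the weights so that $\|L\|=1$, since a common factor can be absorbed into the penalty parameter.

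{\it Algorithm:} With learning rate $\eta>0$ and penalty parameter $\mu>0$, DGD is
\begin{equation}
\label{dgd}
w_i^{t+1}=(I-\eta H_i)w_i^t-\mu\sum_jL_{ij}w_j^t.
\end{equation}
For $b=1$ and equal weights this is the algorithm of \cite{mitra}. As is done there, we restrict each $w_i$ to the span $V$ of the samples. Components orthogonal to $V$ are only averaged, and stay constant if all nodes start from the same point.

{\it Notation:} Stack the vectors as $W=[w_1;\dots;w_n]$ and put $\bL=L\otimes I$. Then $W^{t+1}=(I-A)W^t$, where
\begin{equation}
A=\eta\,{\rm diag}(H_i)+\mu\bL.
\end{equation}
Let $\sigma_{min}$ be the smallest eigenvalue of $A$ and $\rho$ the spectral radius of $I-A$. The relaxation time is $T=1/(1-\rho)$, with $T=\infty$ if $\rho\ge1$. Thus $T\ge1/\sigma_{min}$, with equality if $\|A\|\le1$. A finite $T$ requires $\|A\|<2$, and hence $\mu<2$.

Let $G$ be the pseudoinverse of $L$, let $\bG=G\otimes I$, and let $g_i$ be the columns of $G^{1/2}$. The effective resistance between $i$ and $j$ is $|g_i-g_j|^2$. We set
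\begin{equation}
R=\max_{i,j}|g_i-g_j|^2,\quad \gamma=\frac{1}{\|G\|},\quad \Phi=\frac Rb+\frac\Lambda\gamma.
\end{equation}
Write $J$ for the all-ones matrix. From $\sum_ig_i=0$ and $G\succeq I-J/n$ we get
\begin{equation}
\label{gi}
\tfrac12\le|g_i|^2\le R,\qquad R\ge2.
\end{equation}
Given a placement, we abbreviate $y_a=g_{\pi(a)}$.

{\it Result 1 (lower bound):} Let $0<\lambda\le\frac1{2N}$ and $\frac8N\le\Lambda\le1$. There is a set of linearly independent unit samples in $\mathcal X(\lambda,\Lambda)$, depending only on $N,\lambda,\Lambda$, such that for every graph, every placement and all $\eta,\mu$,
\begin{equation}
T\ge\frac{\Phi}{480\,\lambda}.
\end{equation}

{\it Result 2 (matching placement):} Let $0<\lambda\le\Lambda$. For every data set in $\mathcal X(\lambda,\Lambda)$ and every graph, there are a placement and parameters $\eta,\mu$ such that
\begin{equation}
T\le\frac{1082\,\Phi}{\lambda}.
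\end{equation}

The constants have not been optimized. Any $N$ linearly independent unit samples have $\lambda_{min}(H)\le\frac1N\le\lambda_{max}(H)\le1$. Result 1 therefore covers all spectral intervals of such data, apart from the factors 2 and 8 at the boundary.

{\it Proof outline:} Both bounds are governed by the vectors $y_a\otimes x_a$, which pair each sample with the electrical position of its node. For Result 1 we show that an approximate linear relation among the samples produces a slow mode unless it also holds approximately among these vectors. We then exhibit data with too many relations for any placement to respect. For Result 2 we bound $T$ by the norm of the covariance of the same vectors, and find a placement that makes this norm small.

\subsection{A data set that is hard for every placement}

{\it From a linear relation to a slow mode:} Let $z_1,\dots,z_N$ be linearly dependent unit vectors, let $\epsilon_a$ be the standard basis of $\mathbb R^N$, and let $\delta=N\lambda\le\frac12$. Define
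\begin{equation}
\label{lift}
x_a=\sqrt{1-\delta}\,z_a\ \oplus\ \sqrt\delta\,\epsilon_a.
\end{equation}
These are linearly independent unit vectors. Their Gram matrix is $(1-\delta)K+\delta I$, where $K$ is the singular Gram matrix of the $z_a$. Hence $\lambda_{min}(H)=\lambda$, and $\lambda_{max}(H)\le\|K\|/N$ because $\|K\|\ge1$. For a given graph and placement, put
\begin{equation}
\label{Q}
Q=\max\Bigl\{\Bigl|\sum_ac_a\,y_a\otimes z_a\Bigr|^2:\ |c|=1,\ \sum_ac_az_a=0\Bigr\}.
\end{equation}
We claim that
\begin{equation}
\label{slow}
T\ge\frac{Q}{4b\lambda}.
\end{equation}

Assume $Q>0$ and let $c$ attain the maximum. Put $f_i=\sum_{\pi(a)=i}c_ax_a$, $F=[f_1;\dots;f_n]$ and $f=\sum_if_i$. Since $\sum_ac_az_a=0$, we have $|f|^2=\delta$. Let $U=\bG F$, with blocks $u_i\in V$, and let
\[
q=F^T\bG F=\Bigl|\sum_ac_a\,y_a\otimes x_a\Bigr|^2\ge(1-\delta)Q\ge\frac Q2.
\]
By linear independence there is a $\bar w\in V$ with $x_a\cdot\bar w=x_a\cdot u_{\pi(a)}$ for all $a$. Take $w_i=\bar w-u_i$. In this configuration every node fits its own samples exactly, so $H_iw_i=0$, while
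\[
W^T\bL W=F^T\bG\bL\bG F=q.
\]
Also $f\cdot\bar w=\sum_if_i\cdot u_i=q$. As $\sum_iu_i=0$, the Cauchy--Schwarz inequality gives $|W|^2\ge n|\bar w|^2\ge nq^2/\delta=q^2/(b\lambda)$. Therefore
\begin{equation}
\label{rayleigh}
\sigma_{min}\le\mu\,\frac{W^T\bL W}{|W|^2}\le\frac{\mu b\lambda}{q}\le\frac{2\mu b\lambda}{Q}.
\end{equation}
Since $\mu<2$ whenever $T$ is finite, Eq.(\ref{slow}) follows.

{\it The data set:} Let $r$ be the power of two with $2/\Lambda\le r<4/\Lambda$, so that $2r\le N$. Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$ and $e'_1,\dots,e'_r$ the orthonormal Walsh--Hadamard basis. Then $(e_k\cdot e'_l)^2=1/r$ for all $k,l$.

Put $\ell=\lfloor N/(2r)\rfloor\ge1$, and note that $N\le4r\ell$. Split the sample indices into $2r$ classes $C_1,\dots,C_r,C'_1,\dots,C'_r$, each of size $\ell$ or $\ell+1$. Set $z_a=e_k$ on $C_k$ and $z_a=e'_l$ on $C'_l$, and define $x_a$ by Eq.(\ref{lift}). Since
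\[
\|K\|=\Bigl\|\sum_az_az_a^T\Bigr\|\le2(\ell+1)\le\frac{2N}r\le N\Lambda,
\]
the data belong to $\mathcal X(\lambda,\Lambda)$.

Now fix any graph and placement. We test Eq.(\ref{Q}) with two kinds of relation, and find that the points $y_a$ must be concentrated on a scale set by $Q$.

{\it Relations within a class:} Let $C$ be a class, $\bar y$ the mean of $y_a$ over $C$, and $v$ a unit vector. Take $c_a=v\cdot(y_a-\bar y)$ on $C$ and $c_a=0$ elsewhere. These coefficients sum to zero, so $\sum_ac_az_a=0$. Moreover
\[
\Bigl|\sum_ac_a\,y_a\otimes z_a\Bigr|=\Bigl|\sum_ac_ay_a\Bigr|\ge v\cdot\sum_ac_a(y_a-\bar y)=|c|^2.
\]
Thus $|c|^4\le Q|c|^2$, that is,
\begin{equation}
\label{within}
\sum_{a\in C}\bigl(v\cdot(y_a-\bar y)\bigr)^2\le Q.
\end{equation}
In particular each $y_a$ is within $\sqrt Q$ of its class mean.

{\it Relations between the two bases:} Let $\alpha_k$ and $\alpha'_l$ be the means of $y_a$ over $C_k$ and $C'_l$. Put $\bar\alpha=\frac1r\sum_k\alpha_k$ and $\bar\alpha'=\frac1r\sum_l\alpha'_l$. Fix $k$. Take $c_a=1/|C_k|$ on $C_k$, $c_a=-(e_k\cdot e'_l)/|C'_l|$ on each $C'_l$, and $c_a=0$ elsewhere. The expansion $e_k=\sum_l(e_k\cdot e'_l)e'_l$ shows that $\sum_ac_az_a=0$, and that
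\[
\sum_ac_a\,y_a\otimes z_a=\sum_l(e_k\cdot e'_l)\,(\alpha_k-\alpha'_l)\otimes e'_l.
\]
The terms on the right are orthogonal, and $|c|^2\le2/\ell$. Hence
\[
|\alpha_k-\bar\alpha'|^2\le\frac1r\sum_l|\alpha_k-\alpha'_l|^2\le\frac{2Q}\ell.
\]
Exchanging the two bases gives the same bound for $|\alpha'_l-\bar\alpha|^2$, and averaging over $k$ gives it for $|\bar\alpha-\bar\alpha'|^2$. With $o=(\bar\alpha+\bar\alpha')/2$, every class mean $\bar y$ therefore satisfies
\begin{equation}
\label{between}
|\bar y-o|^2\le\Bigl(\frac32\Bigr)^2\frac{2Q}\ell=\frac{9Q}{2\ell}.
\end{equation}

{\it Recovering the resistance and the gap:} Every $g_i$ occurs among the $y_a$. By Eqs.(\ref{within}) and (\ref{between}), all the $g_i$ lie within $(1+3/\sqrt2)\sqrt Q$ of $o$. Thus
\[
R\le4(1+3/\sqrt2)^2Q\le39Q.
\]
Next let $v$ be a unit top eigenvector of $G$. We have $\sum_ay_ay_a^T=bG$ and $\sum_ay_a=0$. Splitting a sum of squares into its parts within and between classes gives
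\begin{align*}
\frac b\gamma&=\sum_a(v\cdot y_a)^2\le\sum_a\bigl(v\cdot(y_a-o)\bigr)^2\\
&\le2rQ+N\frac{9Q}{2\ell}\le20rQ\le\frac{80Q}\Lambda.
\end{align*}
Together these give $b\Phi\le119Q$, and Eq.(\ref{slow}) proves Result 1.

{\it A common starting point does not help:} Let $W_0=[f;\dots;f]$, with $f$ and $W$ as above. Then $W_0\cdot W=nq$ and $|W_0|^2=n^2b\lambda$. By Cauchy--Schwarz,
\[
\frac{W_0^TA^{-1}W_0}{|W_0|^2}\ge\frac{(W_0\cdot W)^2}{|W_0|^2\,W^TAW}=\frac{q}{\mu b\lambda}.
\]
So this initial error, which is the same at all nodes, excites a mode at least as slow as the bound in Eq.(\ref{rayleigh}).

{\it More local computation does not help:} Consider the iteration $W\mapsto(I-\mu\bL)D^2W$ with $\mu\le2$. Here $D={\rm diag}(D_i)$ is symmetric, and $D_i$ fixes every vector orthogonal to the samples of node $i$. This includes any number of local gradient steps with $\eta\|H_i\|\le1$ between exchanges. It also includes exact projection onto the local solutions. The iteration has the same spectrum as the symmetric matrix $D(I-\mu\bL)D$. Our test vector satisfies $DW=W$, so the top eigenvalue is at least $1-2\mu b\lambda/Q$. Result 1 thus holds unchanged for these iterations.

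\subsection{A placement that attains the bound}

{\it Reduction to a matrix norm:} For data in $\mathcal X(\lambda,\Lambda)$ and any placement, let
\begin{equation}
M=\frac1b\sum_a(y_a\otimes x_a)(y_a\otimes x_a)^T=\sum_ig_ig_i^T\otimes H_i.
\end{equation}
We claim that the choice $\mu=\frac12$, $\eta=1/(4\|M\|)$ gives
\begin{equation}
\label{TM}
T\le\frac{6\|M\|}\lambda+\frac2\gamma.
\end{equation}

Given any $W$, write $w_i=\bar w+u_i$ with $\sum_iu_i=0$. Let $E_1=\sum_iw_i^TH_iw_i$ and $E_2=W^T\bL W$. The vector $Y=\bL^{1/2}W$ satisfies $|Y|^2=E_2$ and $x_a\cdot u_{\pi(a)}=(y_a\otimes x_a)\cdot Y$. Hence
\[
\frac1b\sum_a(x_a\cdot u_{\pi(a)})^2=Y^TMY\le\|M\|E_2.
\]
By the triangle and Cauchy--Schwarz inequalities,
\begin{align*}
n\lambda|\bar w|^2&\le\frac1b\sum_a(x_a\cdot\bar w)^2\le\bigl(\sqrt{E_1}+\sqrt{\|M\|E_2}\bigr)^2\\
&\le\Bigl(\frac1\eta+\frac{\|M\|}\mu\Bigr)(\eta E_1+\mu E_2)=6\|M\|\,W^TAW.
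\end{align*}
Also $\sum_i|u_i|^2\le E_2/\gamma\le(2/\gamma)W^TAW$. Since $|W|^2=n|\bar w|^2+\sum_i|u_i|^2$, the right side of Eq.(\ref{TM}) bounds $1/\sigma_{min}$. Finally $M\succeq g_ig_i^T\otimes H_i$, so $\|H_i\|\le2\|M\|$ by Eq.(\ref{gi}). Thus $\|A\|\le1$ and $T=1/\sigma_{min}$, which proves the claim.

{\it Placements as perfect matchings:} Give each node $b$ slots, and let $i(\tau)$ be the node of slot $\tau\in\{1,\dots,N\}$. A perfect matching between slots and samples defines a placement. Put $p_{\tau a}=g_{i(\tau)}\otimes x_a/\sqrt{b\Phi}$. Since $b\Phi=R+b\Lambda/\gamma$,
\begin{equation}
\label{p}
|p_{\tau a}|\le1,\qquad\frac1N\sum_{\tau,a}p_{\tau a}p_{\tau a}^T=\frac{G\otimes H}{\Phi}\preceq I.
\end{equation}
Moreover $M=\Phi\sum p_{\tau a}p_{\tau a}^T$, where the sum runs over the matched pairs. We will find a matching for which this sum has norm at most 180.

{\it The Kadison--Singer theorem:} Theorem 1.4 of \cite{mss}, after rescaling, states the following. Let $v_1,v_2,\dots$ be finitely many independent random vectors with finite support, such that $\sum_jE[v_jv_j^T]=kI$ and $E|v_j|^2\le\theta$. Then with positive probability
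\begin{equation}
\label{ks}
\Bigl\|\sum_jv_jv_j^T\Bigr\|\le(\sqrt k+\sqrt\theta)^2.
\end{equation}
It suffices that the sum of expectations be $\preceq kI$, since the deficit can be filled with short deterministic vectors.

The pairs of a random matching are not independent, so the theorem does not apply to them directly. We use it to select a larger set of pairs, with extra coordinates that force this set to contain a perfect matching.

{\it Selecting a sparse set of pairs:} Let each slot make 60 independent uniform draws of a sample. When slot $\tau$ draws $a$, take an independent uniform sign $\xi$ and form
\[
v=\xi p_{\tau a}\ \oplus\ (\epsilon_\tau-\one/N)\ \oplus\ \epsilon_a,
\]
where $\one$ is the all-ones vector. Then $|v|^2\le3$. Consider $\sum E[vv^T]$ as a $3\times3$ block matrix. The off-diagonal blocks involving the first component vanish because of the sign. The remaining off-diagonal blocks vanish because $\sum_\tau(\epsilon_\tau-\one/N)=0$. The diagonal blocks are $60\,G\otimes H/\Phi$, $60(I-J/N)$ and $60I$, and each is $\preceq60I$. By Eq.(\ref{ks}) we can fix an outcome with
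\begin{equation}
\label{ninety}
\Bigl\|\sum vv^T\Bigr\|\le(\sqrt{60}+\sqrt3)^2<90.
\end{equation}
In particular $\sum p_{\tau a}p_{\tau a}^T\preceq90I$, summed over the drawn pairs.

{\it Hall's condition for small sets:} We claim that any set $S$ of $t$ slots, $1\le t\le(N+1)/2$, has drawn at least $t$ distinct samples. Suppose instead that its draws lie in a set $S'$ of at most $t-1$ samples. Put $\kappa=2-t/N$ and
\[
\psi=0\ \oplus\ (\one_S-t\one/N)\ \oplus\ \one_{S'}.
\]
Then $|\psi|^2\le t(1-t/N)+t-1=t\kappa-1$. Each of the $60t$ draws made from $S$ has $v\cdot\psi=\kappa$. Hence
\[
\Bigl\|\sum vv^T\Bigr\|\ge\frac{60\,t\kappa^2}{t\kappa-1}\ge60\Bigl(\kappa+\frac1t\Bigr)\ge90,
\]
where the last step uses $\kappa\ge\frac32-\frac1{2N}$ and $t\le N$. This contradicts Eq.(\ref{ninety}).

{\it Completing the matching:} Eq.(\ref{p}) is symmetric in slots and samples, so we may repeat the selection with each sample drawing 60 slots. Take the union of the two sets of pairs. In this bipartite graph, any set of at most $(N+1)/2$ vertices on either side has at least as many neighbors as members.

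Suppose that a set of $t>(N+1)/2$ slots had fewer than $t$ neighbors. Then some $N-t+1$ samples would have all their neighbors among the other $N-t$ slots. This is impossible, as $N-t+1<(N+1)/2$. By Hall's theorem the union contains a perfect matching.

{\it Convergence rate estimate:} The matrices $p_{\tau a}p_{\tau a}^T$ are positive semidefinite, so their sum over this matching is $\preceq180I$. Thus $\|M\|\le180\Phi$. Eq.(\ref{TM}) and $1/\gamma\le\Phi/\lambda$ now give Result 2. Together with Result 1, this proves Eq.(\ref{main}).

{\it Remark:} Result 2 itself contains a statement of Kadison--Singer type. Since $\sigma_{min}\le\eta\lambda_{min}(H)$, and convergence requires $\eta\|H_i\|<2$, we always have $T\ge\|H_i\|/(2\lambda_{min}(H))$. On the complete graph, Result 2 therefore yields a partition with $\|H_i\|=O(\frac1b+\Lambda)$ for all $i$. This implies Weaver's formulation of that problem \cite{weaver}.

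\subsection{Comparison with random shuffling}

{\it Result 3 (cost of shuffling):} For all data in $\mathcal X(\lambda,\Lambda)$ and all graphs, a uniformly random placement with tuned $\eta,\mu$ has
\[
T=O\Bigl(\frac\Phi\lambda\cdot\frac{\log N}{\log\log N}\Bigr)
\]
with probability tending to one as $N\to\infty$. There are data and graphs on which this order is attained.

{\it Upper bound:} Let each slot choose two distinct samples and each sample two distinct slots, uniformly and independently. By Walkup's theorem \cite{walkup}, the chosen pairs contain a perfect matching with probability tending to one. Their law is invariant under relabeling of the samples. So, conditional on this event, a uniformly chosen perfect matching among them gives a uniformly random placement.

The sum $Z$ of $p_{\tau a}p_{\tau a}^T$ over all choices consists of $2N$ independent positive semidefinite terms of norm at most 2, in dimension at most $N^2$, with $E[Z]\preceq4I$. Under these conditions the matrix Chernoff bound \cite{tropp} gives $P(\|Z\|\ge4t)\le N^2(e/t)^{2t}$ for $t\ge e$. This tends to zero for $t=2\ln N/\ln\ln N$. Now use $\|M\|\le\Phi\|Z\|$ in Eq.(\ref{TM}).

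{\it Example:} Take $b=1$ and $n=k^{2k}$, with $k\to\infty$. Divide the nodes into blocks of size $k$, and let $B$ be the projection that averages over each block. The matrix $L=(I-B)+\frac1k(B-J/n)$ is a Laplacian of norm one, with
\[
G=(I-B)+k(B-J/n),\qquad R\le4,\qquad\gamma=1/k.
\]
In Eq.(\ref{lift}) take $\delta=\frac12$, and let the $z_a$ consist of $n/k$ copies each of $e_1,\dots,e_k$. We may take $\Lambda=1/k$, so $\Phi\le5$.

A given block receives only copies of $e_1$ with probability
\[
P_1=\prod_{j=0}^{k-1}\frac{n/k-j}{n-j}\ge(2k)^{-k}.
\]
The factors decrease with $j$, so two given blocks both do so with probability at most $P_1^2$. The number of such blocks thus has variance at most its mean, and its mean is at least $(k/2)^k/k\to\infty$. With probability tending to one there are two of them. Put $c_a=1/\sqrt{2k}$ on the samples of the first and $c_a=-1/\sqrt{2k}$ on those of the second. This gives $Q\ge k$, and so $T\ge k/(4\lambda)$ for all $\eta,\mu$ by Eq.(\ref{slow}). Since $k\asymp\log N/\log\log N$, Result 3 follows.

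\section{The Optimal Graph for a Fixed Communication Cost}

Each link carries one parameter vector in each direction per iteration, so we measure cost by the number of links. A connected graph needs $n-1$ of them.

{\it Result 4 (graph design):} Let $s$ be an integer with $1\le s\le n$, and let $\lambda,\Lambda$ be as in Result 1. Optimize over weighted graphs with at most $n+s$ edges, over placements, and over $\eta,\mu$. In the worst case over $\mathcal X(\lambda,\Lambda)$, the resulting time is
\begin{equation}
\label{design}
T\asymp\frac1\lambda\Bigl(\frac1b\log\frac{2n}s+\frac{n\Lambda}s\Bigr).
\end{equation}
The lower bound allows the graph to depend on the data. The upper bound is attained by a graph with equal weights and degrees at most 5 that depends only on $n$ and $s$.

Budgets above $2n$ links gain only a constant factor, because $R\ge2$ and $\gamma\le1$ on every graph.

{\it Proof outline:} By Results 1 and 2, it suffices to show that $R$ is at least of order $\log(2n/s)$, that $1/\gamma$ is at least of order $n/s$, and that one graph attains both orders.

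{\it Sparse graphs have many small eigenvalues:} Let $0=\gamma_1<\gamma_2\le\dots\le\gamma_n=1$ be the eigenvalues of $L$. We claim that
\begin{equation}
\label{eig}
\gamma_j\le32(j+s)/n.
\end{equation}
Put $k=2(j+s)$. The claim is trivial if $n<2k$. Otherwise let $h=\lfloor n/(2k)\rfloor\ge n/(4k)$, and fix a rooted spanning tree.

Choose a deepest vertex $i$ with at least $h$ proper descendants. Each subtree rooted at a child of $i$ has at most $h$ vertices, so some union of these subtrees has between $h$ and $2h-1$ vertices. Remove this union and repeat. Since $n\ge2hk$, we obtain $k$ disjoint sets $S_1,\dots,S_k$, each of size at least $h$.

The tree edges cut in one step all meet the chosen vertex $i$, so their total weight is at most $L_{ii}\le1$. There are at most $s+1$ edges outside the tree, each of weight at most 1. Every edge lies on the boundary of at most two of the sets. The normalized indicators of the sets are orthonormal, so Ky Fan's minimum principle gives
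\[
(k-j+1)\gamma_j\le\sum_{l=1}^k\gamma_l\le\sum_{l=1}^k\frac{\one_{S_l}^TL\one_{S_l}}{|S_l|}\le\frac{2(k+s+1)}h.
\]
As $k+s+1\le2(k-j+1)$, we get $\gamma_j\le4/h$, which proves Eq.(\ref{eig}).

Taking $j=2$ gives $1/\gamma\ge n/(96s)$. By Eq.(\ref{gi}),
\[
R\ge\frac{{\rm Tr}\,G}n\ge\frac1{32}\sum_{j=2}^n\frac1{j+s}\ge\frac1{32}\ln\frac n{3s}.
\]
Together with $R\ge2$, this proves the lower bound in Eq.(\ref{design}).

{\it Binary trees attached to an expander:} If $s<4$, let the core be a single vertex and put $k=1$. Otherwise let $k$ be the largest even integer not exceeding $s$, and let the core be a 3-regular graph on $k$ vertices whose unweighted Laplacian has gap at least an absolute constant $c_0>0$. Random 3-regular graphs provide such cores for all large even $k$, by \cite{bollobas} and Cheeger's inequality. Any connected 3-regular graphs serve for the finitely many other values.

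Divide the $n$ nodes into $k$ groups of size at most $h=\lceil n/k\rceil\le6n/s$, with one core vertex in each. Arrange each group as a binary tree, filled level by level and rooted at its core vertex. The graph has at most $n-k+3k/2\le n+s$ edges and degrees at most 5. We compute with unit weights, since rescaling to $\|L\|=1$ increases $R$ and $1/\gamma$ by a factor of at most 10.

The trees have depth at most $\log_2h$, and resistances within the core are at most $2/c_0$. Hence $R\le2\log_2h+2/c_0$.

For the gap, let $\phi$ be a function on the nodes, and let $i^*$ be the root of the tree containing $i$. For a tree edge $e$, let $d(e)\ge1$ be the depth of its lower end and $\nabla_e\phi$ the difference across it. By Cauchy--Schwarz,
\[
(\phi_i-\phi_{i^*})^2\le\sum_{e\in{\rm path}(i,i^*)}2^{d(e)}(\nabla_e\phi)^2.
\]
At most $2h\,2^{-d(e)}$ vertices lie below $e$. Summing over $i$ gives $\sum_i(\phi_i-\phi_{i^*})^2\le2h\,\phi^TL\phi$. If $\bar\phi$ is the mean over the core, then also $\sum_i(\phi_{i^*}-\bar\phi)^2\le(h/c_0)\,\phi^TL\phi$. Therefore
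\[
\sum_i(\phi_i-\bar\phi)^2\le(4+2/c_0)\,h\,\phi^TL\phi,
\]
and $1/\gamma=O(n/s)$. This completes the proof of Result 4.

{\it Lattices:} Eq.(\ref{main}) also ranks familiar graphs. With equal weights, the standard values of the gap and the resistance \cite{chandra} give the following orders.
\begin{center}
\begin{tabular}{lc}
\hline
Graph & $\lambda T$ under the best placement\\
\hline
Ring & $n/b+n^2\Lambda$\\
Two-dimensional torus & $(\log n)/b+n\Lambda$\\
Balanced binary tree & $(\log n)/b+n\Lambda$\\
Three-dimensional torus & $1/b+n^{2/3}\Lambda$\\
Expander or complete graph & $1/b+\Lambda$\\
\hline
\end{tabular}
\end{center}
For one sample per node and $\Lambda\le n^{-2/3}$, the three-dimensional torus is as good as the complete graph. The gap-based estimate $1/(\lambda\gamma)$ is then too large by a factor of order $n^{2/3}$.

\section{Conclusion and Discussion}

We have determined, up to absolute constants, how far the worst-case rate of elastically coupled gradient descent can be improved in the interpolating limit by tuning its parameters, rearranging the data and redesigning the graph.

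\begin{itemize}
\item The optimal time has the same form as the SGD time scale in Eq.(\ref{sgd}). Resistance limits the rate for weakly correlated samples, and the spectral gap limits it for strongly correlated ones. At fixed $\lambda$ and $\Lambda$, the benefit of more samples per node saturates at $b\asymp\max(1,R\gamma/\Lambda)$.

\item Perturbed copies of two orthonormal bases are hard for all graphs and placements at once, even with exact local projections. For any data, some placement is at most a constant factor slower than this lower bound. Random shuffling loses a further factor of order $\log N/\log\log N$ in the worst case.

\item At each link budget, one graph is optimal up to constants for all local batch sizes and all spectral intervals considered. Matching the complete graph requires a number of links beyond a spanning tree that is proportional to $n$, and $2n$ links in total suffice.
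\end{itemize}

These are minimax statements for quadratic losses, and particular data sets may allow faster convergence. The proof of Result 2 establishes the existence of a placement, and we have not addressed how to compute it efficiently.

The lower bound concerns Eq.(\ref{dgd}) and its variants with local steps, with parameters that are constant in time. It does not cover momentum or dual variables. Indeed, under the placement of Result 2 the matrix $A$ has condition number $O(\Phi/\lambda)$, so heavy-ball momentum has relaxation time $O(\sqrt{\Phi/\lambda})$. The best placement for data of low rank, where $\lambda$ can be much larger than $1/N$, is also outside the range of Result 1 and would need a different formula.

\end{document}
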